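# Protecting Every Individual from Membership Inference by Deleting Few Training Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference attacks (MIAs) are usually evaluated through population averages, while privacy is owed to each individual. Removing the most exposed records does not close this gap, because their removal exposes others. We prove that a suitably randomized removal does. For every $k$, there is a rule that deletes at most $k$ records and runs an arbitrary, unmodified learner on the rest. Afterwards, the causal effect of **any record on any attack** is at most $\sqrt{(4C+2)/(k+1)}$. Here $C$ is the most information that the model can carry about the assignments in a one-run experiment withholding at most $k+1$ records. The bound holds on every dataset, needs no stability assumption, and includes the leakage of the deletion rule itself. In particular, $O(B/\delta^2)$ deletions bring every membership advantage against a $B$-bit model down to $\delta$, whatever the dataset size. These rates are optimal. The same argument gives bagging a worst-case stability guarantee at the rate previously known on average. We also prove two limits: black-box rules need exponentially many training runs, and a small average causal effect cannot replace $C$.

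## 1 Introduction

MIAs test whether a trained model reveals the presence of a record in its training set [1, 2]. Even et al. [3] gave their evaluation a causal foundation. Inclusion in the training set is a treatment, the attack score is an outcome, and memorization is a treatment effect. In the *one-run* regime [4], many records are randomized within a single training run, and they *interfere* through the shared model.

The resulting metrics describe the average record. For instance, [3, Theorem C.1] bounds the average effect for stable learners with far fewer parameters than samples, and [3] leaves differences between records to future work. These differences matter: a model can look safe on average and still expose some records completely [5]. A natural response is to identify those records and leave them out.

However, interference works against this response. Carlini et al. [6] removed the 5,000 most exposed CIFAR-10 images and found that previously safe images took their place. They called this the *privacy onion effect*. Moreover, a data-dependent filter is itself a source of leakage [7, 8]. This leaves a basic question. *If a learner leaks little in aggregate, can every individual be protected by deleting a few records?*

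**Contributions.** We answer this question and identify a measure of aggregate leakage that makes the answer positive.

1. **From one-run leakage to individual protection.** If one-run experiments can transmit at most $C$ nats of membership information, then $O((C+1)/\delta^2)$ deletions bound every individual causal effect by $\delta$ (Theorem 4.1). The guarantee covers the whole ROC curve.
2. **Worst-case stability of bagging.** For any algorithm with bounded outputs in a Hilbert space, a weighted average over bags that omit at most $k$ records has worst-case stability $O(1/\sqrt k)$ (Theorem 4.3). Soloff, Barber and Willett [9, 10] obtained this rate for the average record.
3. **Optimality.** The bound on the advantage and the bound at zero false positive rate are both tight up to constants (Theorem 5.1). Our upper bounds are existence results, and no black-box rule is efficient in general (Proposition 5.2).
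4. **The reach of average effects.** A small average effect can replace $C$ for deterministic learners, or against attackers who know only the population. In general it cannot. We construct a learner with average effect $O(1/\sqrt n)$ that cannot be repaired by deleting a small constant fraction of the data (Theorem 6.3).

## 2 Background

A dataset is a finite subset of a countably infinite set of records. Records carry identifiers, so repeated values are allowed. A learner $\mathcal A$ maps each dataset $T$ to a probability law $\mathcal A(T)$ on a measurable space $\Theta$ of models. Logarithms are natural. All proofs are in the appendices.

### 2.1 Memorization as a Causal Effect

Fix a training pipeline $M$, a dataset $D$ and a record $x\in D$. Following [3], an attack score $s$ defines two potential outcomes:
$$Y(1)=s(x,\theta),\ \ \theta\sim M(D),\qquad\quad Y(0)=s(x,\theta),\ \ \theta\sim M(D\setminus x).$$
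We let $s$ depend on $D$, so the attacker may know all other records. The **individual causal effect** is
$$\tau_M(D,x)=\sup_{0\le s\le 1}\mathbb E[Y(1)-Y(0)]=\mathrm{TV}\big(M(D),M(D\setminus x)\big).$$
The individual ROC curve consists of the pairs $\mathrm{TPR}=\mathbb P(Y(1)>t)$ and $\mathrm{FPR}=\mathbb P(Y(0)>t)$. A uniform bound on $\tau_M$ is known as total variation stability [11]. It bounds the average treatment effect of [3] for every $[0,1]$-valued attack, population and subgroup.

### 2.2 Divergences

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. The function $h$ is a metric, $h^2$ is jointly convex, and for every event $E$,
$$\mathrm{TV}(P,Q)\le h(P,Q),\qquad \big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le h(P,Q),\qquad h^2(P,Q)\le\min\{2,\mathrm{KL}(P\|Q)\}.\tag{1}$$

## 3 Data Curation as a Causal Problem

### 3.1 Curation Rules

Let $N_k(D)=\{T\subseteq D:|D\setminus T|\le k\}$.

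**Definition 3.1 (Curation).** A *$k$-curation rule* assigns to each learner $\mathcal A$ and dataset $D$ a law $\rho_D$ on $N_k(D)$. The curated learner draws $T\sim\rho_D$, keeps $T$ secret, and releases a model trained on $T$:
$$\mathcal A^\rho(D)=\sum_{T\in N_k(D)}\rho_D(T)\,\mathcal A(T).$$
The rule is *local* if $\rho_D$ depends only on $D$ and the laws $\mathcal A(T)$ for $T\subseteq D$.

The treatment is now *submitting* $x$ to the curator. This can affect the model directly, through training on $x$. It can also change which other records are deleted. The effect $\tau_{\mathcal A^\rho}(D,x)$ counts both paths, so deleting $x$ need not protect $x$.

Two natural families of rules fail even for one-bit models.

**Proposition 3.2.** *(i) There is a one-bit learner for which every deterministic $k$-curation rule leaves some individual effect equal to $1$. (ii) If a rule ignores the learner, then on every dataset of size $n$ it leaves an effect of at least $1-k/n$ for some one-bit learner.*

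Part (i) covers any deterministic peeling of exposed records, however often it is repeated. Part (ii) covers uniform subsampling, which must discard a $1-\delta$ fraction of the data to guarantee an effect of $\delta$.

### 3.2 One-Run Capacity

**Definition 3.3 (One-run capacity).** For a learner $\mathcal A$, let
$$C_k(D)=\sup_{\nu}I(T;\theta),\qquad T\sim\nu,\quad\theta\sim\mathcal A(T),$$
where $\nu$ ranges over laws on $N_k(D)$ and $I$ is mutual information.

An evaluator withholds at most $k$ records according to a design $\nu$, trains once, and tries to learn the assignments from the model. The capacity is the most that can be learned about all assignments together. Unlike the Bernoulli design in [3, 4], $\nu$ may correlate the assignments.

A learner with at most $2^B$ possible models has $C_k(D)\le B\log2$. By itself, small capacity gives no individual guarantee: the learner $T\mapsto\mathbf 1\{x\in T\}$ has capacity at most $\log 2$ and exposes $x$ completely.

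> **Insight #1.** Curation adds a second source of interference. To protect everyone with few deletions, a rule must be randomized and adapted to the learner, and its own leakage must be counted.

## 4 Handling Interference by Randomized Curation

Our main result turns the aggregate quantity $C_{k+1}(D)$ into a guarantee for each record of $D$.

**Theorem 4.1.** *For every $k\ge1$, there is a local $k$-curation rule $\rho$ such that, for every learner $\mathcal A$, every dataset $D$ and every $x\in D$,*
$$h\big(\mathcal A^\rho(D),\mathcal A^\rho(D\setminus x)\big)\le\varepsilon_k(D):=\sqrt{\frac{4C_{k+1}(D)+2}{k+1}}.$$
*Consequently $\tau_{\mathcal A^\rho}(D,x)\le\varepsilon_k(D)$, and every attack on $x$ satisfies*
$$\mathrm{TPR}\le\big(\sqrt{\mathrm{FPR}}+\varepsilon_k(D)\big)^2 .$$

The bound involves only the learner's behavior on large subsets of the dataset at hand. It assumes no data distribution, convexity or stability.

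**Proof idea.** The difficulty is that each $\rho_D$ must be compatible with the rules at all neighboring datasets. By minimax duality, it suffices to control the average leakage under an arbitrary weighting of neighboring pairs. Such a weighting defines a stationary random walk on datasets. We run the walk for $k$ steps and train on the records that are present throughout. This training set is an allowed choice for every dataset visited. Given either endpoint, the model carries at most $C_k$ nats about the walk, so it carries about $C_k/k$ nats about a typical step. On input $D$, the curator therefore simulates a walk that passes through $D$ at a uniformly random time.

**Corollary 4.2.**

*(i) If $\mathcal A$ has at most $2^B$ possible models, then $k=\lceil(3B+2)/\delta^2\rceil$ deletions suffice to make every individual effect at most $\delta$.*

*(ii) Suppose that the models lie in a Euclidean ball of radius $R$ in $\mathbb R^d$, and fix $L>0$. There is a $k$-curation rule such that, for every $D$, every $x\in D$ and every $[0,1]$-valued score that is $L$-Lipschitz in $\theta$,*
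$$\big|\mathbb E[Y(1)-Y(0)]\big|\le\sqrt{\frac{4d\log(1+2RLk)+2}{k+1}}+\frac2k .$$

In the setting of (ii), [3, Theorem C.1] bounds the *average* effect on the loss by $O\big(\alpha\sqrt{n\log n}+\sqrt{d\log(RLn)/n}\big)$ for an $\alpha$-error stable learner. After deleting any fixed fraction of the data, we obtain the second term alone, for *every* record and every learner.

**Utility.** The released model is an output of the original learner on genuine records. It inherits any property that the learner guarantees on all of $N_k(D)$. For example, curated empirical risk minimization with a $[0,1]$-valued loss has excess empirical risk at most $k/|D|$ on $D$. Properties that hold only for typical random subsets need not transfer.

The argument also applies when outputs are averaged, as in bagging. Let $F$ map datasets to a Hilbert space, such as a space of square-integrable predictors. Let $r_k(D)=\inf_c\max_{T\in N_k(D)}\|F(T)-c\|$.

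**Theorem 4.3 (Worst-case stable bagging).** *For every $F$ and $k\ge1$, there are laws $\rho_D$ on $N_k(D)$ such that $F^\rho(D)=\sum_T\rho_D(T)F(T)$ satisfies, for all $D$ and $x\in D$,*
$$\|F^\rho(D)-F^\rho(D\setminus x)\|^2\le\frac{8\,r_{k+1}(D)^2}{k+1}.$$

For outputs of radius $r$, uniform bagging achieves order $r^2/k$ *on average over $x\in D$* [10, Theorem 6]. The example in Proposition 3.2(ii) shows that it can fail badly for a single $x$. Adapting the weights gives the same rate for every $x$.

> **Insight #2.** Interference can move exposure from one record to another, but it cannot defeat every curation rule. The number of deletions needed to protect everyone is at most linear in what one run can leak.

## 5 Optimality

**Theorem 5.1.** *Let $k\ge1$ and $C>0$, and let $D$ have at least $2k$ records. In each case below, there is a learner for which every $k$-curation rule leaves some $x\in D$ exposed as stated.*

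*(i) All capacities are at most $C$, and $\tau_{\mathcal A^\rho}(D,x)\ge\frac12\min\{1,\sqrt{C/(2k)}\}$.*

*(ii) All capacities are at most $C$, and some attack on $x$ has $\mathrm{FPR}=0$ and $\mathrm{TPR}\ge\frac12\min\{1,C/(2k)\}$.*

*(iii) There are at most $2^B$ models, and $\tau_{\mathcal A^\rho}(D,x)\ge\frac38\min\{1,\sqrt{B/(4k)}\}$. Here $B\ge c_0\log(2k)$ is arbitrary and $c_0$ is an absolute constant.*

*In addition, for some $F$ with $\|F\|\le1$, every choice of weights has $\|F^\rho(D)-F^\rho(D\setminus x)\|^2\ge1/(8k)$ for some $x\in D$.*

Thus, for $C\ge1$, the minimax individual effect over learners of capacity at most $C$ is
$$\Theta\big(\min\{1,\sqrt{C/k}\}\big).$$
Part (ii) also shows that curation alone cannot deliver differential privacy with a negligible additive term at this budget.

The rule in Theorem 4.1 uses the output laws of the learner. Replacing these laws by samples is necessarily expensive.

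**Proposition 5.2.** *Suppose that a $k$-curation rule accesses the learner only through at most $q$ independent training runs on adaptively chosen datasets. For every $D$ of size $n$ and every integer $B\ge1$, there are a learner with $2^B$ models and a record $x\in D$ such that*
$$\tau_{\mathcal A^\rho}(D,x)\ge1-k/n-2q^2/2^B .$$

## 6 What Average Effects Can Certify

Standard evaluations report an average effect. We now ask when this can take the place of capacity.

**Attackers who know only the population.** Let $X_1,\dots,X_n$ be i.i.d. from a known law on a finite set $V$, and let the learner ignore identifiers. Given $p:V\to(0,1]$, include unit $i$ independently with probability $p(X_i)$, and write $A_i$ for its inclusion indicator.

Let $\tau_p(v)$ be the total variation distance between the laws of the model when unit 1, with value $v$, is forced in and forced out. The other units remain random. The effect of submitting $v$ to this pipeline is $p(v)\tau_p(v)$. Finally, let
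$$\tau^*=\sup_p\mathbb E[\tau_p(X_1)\mid A_1=1].$$
This is the largest average effect on members, over all attacks and thinned populations.

**Proposition 6.1.** *For every $\delta\in(0,1]$, there is $p$ such that $p(v)\tau_p(v)\le\delta$ for all $v$, and the expected deleted fraction is at most $\tau^*/\delta$.*

**Deterministic learners.** Here average effects control capacity, so the full guarantee applies.

**Corollary 6.2.** *Let $\mathcal A$ be deterministic, $|D|=n$ and $1/n\le\bar\tau\le1$. Suppose that $\sum_{x\in T}\tau_{\mathcal A}(T,x)\le\bar\tau n$ for all $T\subseteq D$. Then the rule of Theorem 4.1 with $k=\lceil6\bar\tau n\log(e/\bar\tau)/\delta^2\rceil$ gives $\tau_{\mathcal A^\rho}(D,x)\le\delta$ for all $x\in D$.*

**The general case.** For randomized learners and informed attackers, the implication fails.

**Theorem 6.3.** *There is a constant $c$ such that, for arbitrarily large $n$, some learner $\mathcal A$ has both of the following properties.*

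*(a) On every nonempty dataset $D$, $\ \frac1{|D|}\sum_{x\in D}\tau_{\mathcal A}(D,x)\le c/\sqrt{|D|}$.*

*(b) For every $k$-curation rule with $k\le10^{-6}n$, there are a dataset $D$ of size $n$ and a record $x\in D$ with $\tau_{\mathcal A^\rho}(D,x)\ge1/10$.*

In the construction, a dataset encodes a position in an expander graph, and replacing one record moves the position by one edge. Deletions blur the position only within a small neighborhood. Expansion prevents any such blur from hiding most moves.

> **Insight #3.** A vanishing average effect, even on every dataset and against every attack, does not imply that a learner can be repaired by light curation. A small capacity, which also covers correlated one-run designs, does.

## 7 Related Work

**Evaluation and auditing.** We use the potential outcomes of [3]. Related work studies how one-run and zero-run experiments yield lower bounds on privacy loss [4, 12, 13, 14]. In particular, [13] views auditing as information transmission. Our capacity is also close to conditional mutual information [15], which controls average generalization. Theorem 4.1 derives a worst-case guarantee from a quantity of this kind.

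**Removing exposed records.** The onion effect was documented in [6], and leakage from data filters in [7, 8]. Our results are consistent with these experiments, which concern particular filters. To our knowledge, Theorem 4.1 is the first worst-case guarantee for arbitrary learners that relies only on deleting few records.

**Black-box privacy mechanisms.** The closest setting is that of privacy wrappers [16, 17], which also evaluate an arbitrary function on subsets of the data. They provide the stronger guarantee of differential privacy for real-valued statistics, and return a noisy or intermediate value. We allow an unstructured output space and release an actual output of the learner. Inverse sensitivity mechanisms [18] handle any finite range, but measure accuracy through edits that include inserting arbitrary records. That gives no control for learners that are sensitive to poisoning.

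**Stability through resampling.** Assumption-free guarantees for bagging and other ensembles average over the perturbation of the data [9, 10, 19]. This includes a total variation bound with logarithmic dependence on the number of outputs [10, Theorem 10]. Theorems 4.1 and 4.3 remove the averaging, at the price of adaptive weights.

**Random walks and coarse geometry.** Bounding the effect of one step by an entropy increment is a classical method for random walks [20, 21]. We apply it to a walk supplied by minimax duality, with the model trained on the intersection of the visited datasets. The encoding in Theorem 6.3 adapts the $\mathbb Z/2$-homology covers used in [22] to separate coarse embeddability from coarse amenability.

## 8 Conclusion

Randomized curation converts a bound on one-run leakage into a bound on every individual's causal memorization, with an optimal number of deletions. The result is informative when capacity is small compared with the dataset size. It gives no protection for a model that can record the membership of most of its training set.

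Two questions remain. Proposition 5.2 excludes efficient rules for arbitrary black boxes, but leaves room for structured learners or restricted attacks. It would also be useful to bound the capacity of large models by something smaller than their description length.

## References

[1] R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. IEEE S&P, 2017.

[2] N. Carlini et al. Membership inference attacks from first principles. IEEE S&P, 2022.

[3] M. Even, C. Berenfeld, L. Bleistein, T. Cebere, J. Josse, A. Bellet. Causal evaluation of membership inference attacks. arXiv:2602.02819, 2026.

[4] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

[5] M. Aerni, J. Zhang, F. Tramèr. Evaluations of machine learning privacy defenses are misleading. CCS, 2024.

[6] N. Carlini, M. Jagielski, C. Zhang, N. Papernot, A. Terzis, F. Tramèr. The privacy onion effect: Memorization is relative. NeurIPS, 2022.

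[7] E. Debenedetti et al. Privacy side channels in machine learning systems. USENIX Security, 2024.

[8] D. Wahdany, M. Jagielski, A. Dziedzic, F. Boenisch. Curation leaks: Membership inference attacks against data curation for machine learning. arXiv:2603.00811, 2026.

[9] J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. JMLR, 2024.

[10] J. Soloff, R. Barber, R. Willett. Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.

[11] R. Bassily et al. Algorithmic stability for adaptive data analysis. STOC, 2016.

[12] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? NeurIPS, 2025.

[13] Z. Xiang, T. Wang, D. Wang. Privacy audit as bits transmission: (Im)possibilities for audit by one run. USENIX Security, 2025.

[14] T. Cebere, M. Even, L. Bleistein, A. Bellet. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026.

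[15] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[16] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[17] G. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

[18] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.

[19] R. Barber, R. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

[20] V. Kaimanovich, A. Vershik. Random walks on discrete groups: Boundary and entropy. Annals of Probability, 1983.

[21] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Annals of Probability, 2015.

[22] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. GAFA, 2012.

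[23] M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.

[24] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $S_0,\dots,S_k$ be a Markov chain on a finite set, and let $\theta$ be any random variable on the same probability space. Then*
$$\sum_{t=1}^kI(\theta;S_t\mid S_{t-1})\le I(\theta;S_1,\dots,S_k\mid S_0).$$

*Proof.* Let $H=(S_0,\dots,S_{t-2})$. The Markov property gives $I(H;S_t\mid S_{t-1})=0$. Hence
$$I(\theta;S_t\mid S_{t-1})\le I(\theta,H;S_t\mid S_{t-1})=I(\theta;S_t\mid H,S_{t-1}).$$
Sum over $t$ and apply the chain rule. ∎

**Step 1: reduction to a weighted average.** An *instance* is a pair $\sigma=(D,a)$, where $a=(a(T))_{T\subseteq D}$ is a family of laws on $\Theta$. It determines capacities $C_j(\sigma)$. For $x\in D$, let $\sigma-x$ consist of $D\setminus x$ and the restriction of $a$ to its subsets. An *edge* is a pair $e=\{\sigma,\sigma-x\}$. Put $C_e=C_{k+1}(\sigma)$. Both $N_k(D)$ and $N_k(D\setminus x)$ lie in $N_{k+1}(D)$, so
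$$C_k(\sigma)\le C_e,\qquad C_k(\sigma-x)\le C_e.\tag{2}$$

A local rule is a family $\rho=(\rho_\sigma)$, where $\rho_\sigma$ is a law on $N_k(D)$. These families form a product of simplices, which is compact by Tychonoff's theorem. Write $M_\rho(\sigma)=\sum_T\rho_\sigma(T)a(T)$ and
$$g_e(\rho)=h^2\big(M_\rho(\sigma),M_\rho(\sigma-x)\big)-\frac{4C_e+2}{k+1}.$$
Each $g_e$ is continuous and convex, and depends on two coordinates of $\rho$. We need one $\rho$ with $g_e(\rho)\le0$ for all $e$. By compactness, it suffices to treat an arbitrary finite set of edges.

For finitely many continuous convex functions on a compact convex set, the minimax theorem [23] gives
$$\min_\rho\max_eg_e(\rho)=\max_w\min_\rho\sum_ew_eg_e(\rho),$$
where $w$ ranges over probability vectors. We therefore fix $w$ and construct $\rho$ with $\sum_ew_eg_e(\rho)\le0$.

**Step 2: the rule.** Draw an edge from $w$ and orient it uniformly at random, obtaining $(U,V)$. The two endpoints have the same marginal law. Hence there is a stationary Markov chain $S_0,\dots,S_k$ in which each pair $(S_{t-1},S_t)$ has the law of $(U,V)$.

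Write $S_t=(D_t,a_t)$ and set
$$T=D_0\cap\dots\cap D_k .$$
Every record of $D_t\setminus T$ is inserted or deleted in one of the $k$ steps. Thus $T\in N_k(D_t)$ for every $t$. Adjacent instances agree on their common subsets, so $a_0(T)=\dots=a_k(T)$. Given the chain, draw $\theta$ from this common law.

For each instance $\sigma$ of positive stationary probability, define
$$\rho_\sigma=\frac1{k+1}\sum_{t=0}^k\mathrm{Law}(T\mid S_t=\sigma).$$
Define $\rho$ arbitrarily elsewhere. With $P_t(\sigma)=\mathrm{Law}(\theta\mid S_t=\sigma)$, we have
$$M_\rho(\sigma)=\frac1{k+1}\sum_{t=0}^kP_t(\sigma).$$

**Step 3: the information budget.** Let $\bar C=\sum_ew_eC_e$. Given $S_0$, the model has law $a_0(T)$ and depends on the remaining states only through $T\in N_k(D_0)$. By (2),
$$I(\theta;S_1,\dots,S_k\mid S_0)=I(\theta;T\mid S_0)\le\mathbb E\,C_k(S_0)\le\bar C .$$
The same holds when conditioning on $S_k$, and the reversed sequence is also a Markov chain. Lemma A.1 gives
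$$\sum_{t=1}^kI(\theta;S_t\mid S_{t-1})\le\bar C,\qquad\sum_{t=1}^kI(\theta;S_{t-1}\mid S_t)\le\bar C.\tag{3}$$

**Step 4: shifting time by one step.** Let $Q_t(u,v)=\mathrm{Law}(\theta\mid S_{t-1}=u,S_t=v)$. The triangle inequality and (1) give
$$
\begin{aligned}
\mathbb E\,h^2\big(P_{t-1}(U),P_t(V)\big)
&\le2\,\mathbb E\,\mathrm{KL}\big(Q_t(U,V)\,\|\,P_{t-1}(U)\big)+2\,\mathbb E\,\mathrm{KL}\big(Q_t(U,V)\,\|\,P_t(V)\big)\\
&=2I(\theta;S_t\mid S_{t-1})+2I(\theta;S_{t-1}\mid S_t).
\end{aligned}
$$
In the mixtures $M_\rho(U)$ and $M_\rho(V)$, pair $P_{t-1}(U)$ with $P_t(V)$ for $1\le t\le k$. Pair the remaining components $P_k(U)$ and $P_0(V)$ with each other. Joint convexity yields
$$h^2\big(M_\rho(U),M_\rho(V)\big)\le\frac1{k+1}\Big[h^2\big(P_k(U),P_0(V)\big)+\sum_{t=1}^kh^2\big(P_{t-1}(U),P_t(V)\big)\Big].\tag{4}$$
The first term in brackets is at most $2$. By (3), the sum has expectation at most $4\bar C$. So the left side of (4) has expectation at most $(4\bar C+2)/(k+1)$, which says that $\sum_ew_eg_e(\rho)\le0$.

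This proves the Hellinger bound. The other claims follow from (1). ∎

### A.2 Proof of Corollary 4.2

Part (i) follows from $4C_{k+1}(D)\le4B\log2\le3B$.

For (ii), round each model to a $1/(Lk)$-net of the ball, of size at most $(1+2RLk)^d$. Choose $T$ by the rule of Theorem 4.1 for the rounded learner, and release the unrounded model. Rounding changes each of the two expected scores by at most $1/k$. ∎

### A.3 Proof of Theorem 4.3

Use instances $(D,(F(T))_{T\subseteq D})$. For the edge joining $D$ to $D\setminus x$, put $r_e=r_{k+1}(D)$. Squared distance is continuous and jointly convex, so the reduction in Step 1 applies with the bounds $8r_e^2/(k+1)$.

Take the chain and the rule from Step 2. Set $f=F(T)$ and
$$P_t=\mathbb E[f\mid S_t],\qquad Q_t=\mathbb E[f\mid S_{t-1},S_t],\qquad m_t=\mathbb E[f\mid S_0,\dots,S_t].$$
By the Markov property, $\mathbb E[m_{t-1}\mid S_{t-1},S_t]=P_{t-1}$. Therefore $Q_t-P_{t-1}=\mathbb E[m_t-m_{t-1}\mid S_{t-1},S_t]$. Jensen's inequality and the orthogonality of martingale increments give
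$$\sum_{t=1}^k\mathbb E\|Q_t-P_{t-1}\|^2\le\mathbb E\|f-m_0\|^2\le\mathbb E\,r_k(D_0)^2\le\sum_ew_er_e^2 .$$
Reversing time gives the same bound for $\sum_t\mathbb E\|Q_t-P_t\|^2$.

Now apply (4) with squared distance in place of $h^2$. The sum has expectation at most $4\sum_ew_er_e^2$. The remaining term is at most $4r_e^2$, since both vectors lie in the convex hull of $F(N_{k+1}(D))$. The total is at most $8\sum_ew_er_e^2/(k+1)$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Proposition 3.2

(i) Take disjoint datasets $D_0,D_1$ with more than $k$ records each, and let $\mathcal A(T)$ output $\mathbf 1\{T\cap D_1\ne\emptyset\}$. The curated learner is deterministic, and outputs $0$ on $D_0$ and $1$ on $D_1$. Along a path of single insertions and deletions between them, some step flips the output.

(ii) Some $x\in D$ is retained with probability at least $1-k/n$. Let $\mathcal A(T)$ output $\mathbf 1\{x\in T\}$. ∎

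### B.2 Proof of Theorem 5.1

Fix $E\subseteq D$ of size $m=2k$. Let $v^T\in\{\pm1\}^E$ be the membership vector of $T$, with $v^T_x=1$ exactly when $x\in T$. On input $D$, every rule retains some $x\in E$ with probability $p\ge1/2$. On input $D\setminus x$, that record is never used.

(i) Let $\delta=\min\{1,\sqrt{C/m}\}$. The learner outputs independent signs $(\theta_y)_{y\in E}$ with means $\delta v^T_y$. Its KL divergence from the uniform law is at most $m\delta^2\le C$, which bounds all capacities. The score $(1+\theta_x)/2$ has effect $p\delta\ge\delta/2$.

(ii) Let $\beta=\min\{1,C/m\}$. The learner reveals each coordinate of $v^T$ independently with probability $\beta$ and erases the others. All capacities are at most $m\beta\log2\le C$. The attack declares membership when coordinate $x$ is revealed as $+1$. It has $\mathrm{FPR}=0$ and $\mathrm{TPR}=p\beta$.

(iii) Let $\delta=\min\{1,\sqrt{B/(2m)}\}$ and $W_T(\theta)=\prod_{y\in E}(1+\delta v_y^T\theta_y)$. For uniform $\theta\in\{\pm1\}^E$,
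$$\mathbb EW_T=1,\qquad\mathbb E[W_T\theta_y]=\delta v_y^T,\qquad\mathbb EW_T^2=(1+\delta^2)^m\le e^{B/2}.$$
Draw a batch of $b=\lceil1600(m+1)e^{B/2}/\delta^2\rceil$ uniform vectors. Call it *good for $T$* if the empirical means of $W_T$ and of all $W_T\theta_y$ are within $\delta/20$ of their expectations. By Chebyshev's inequality and a union bound, this has probability at least $3/4$.

Since $2^m4^{-m}<1$, there are $m$ batches that include a good one for every membership vector. On input $T$, the learner samples from a good batch with probabilities proportional to $W_T$. Each coordinate mean is then within $2\delta/19\le\delta/8$ of $\delta v_y^T$. The score $(1+\theta_x)/2$ has effect at least $p\delta-\delta/8\ge3\delta/8$. The number of models is at most $mb=O(m^3e^{B/2})$, which is at most $2^B$ when $c_0$ is large enough.

For the last claim, take $F(T)=\mathbf 1_{T\cap E}/\sqrt m$. Coordinate $x$ of $F^\rho$ changes by $p/\sqrt m\ge1/\sqrt{8k}$. ∎

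### B.3 Proof of Proposition 5.2

Let $N=2^B$. We may assume that $2q^2<N$ and that exactly $q$ runs are requested. Consider an ideal experiment in which every run returns an independent uniform element of $[N]$. In this experiment, some $x\in D$ is retained with probability at least $1-k/n$. Fix this $x$.

Choose a uniformly random $R\subset[N]$ of size $N/2$. Let $\mathcal A_R(T)$ be uniform on $R$ if $x\in T$, and uniform on its complement otherwise.

Fix the curator's coins and a sequence of $q$ distinct answers. These determine the queries, and hence which $j$ of the answers must lie in $R$. Write $(N)_q$ for the falling factorial. Averaged over $R$, the sequence has probability
$$\frac{(N/2)_j\,(N/2)_{q-j}}{(N)_q}\Big(\frac2N\Big)^q\ge N^{-q}\Big(1-\frac{q^2}N\Big).$$
The ideal answers are distinct with probability at least $1-q^2/(2N)$. So the two experiments are within $2q^2/N$ in total variation.

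For some $R$, the curator therefore retains $x$ with probability at least $1-k/n-2q^2/N$. The attack $\mathbf 1\{\theta\in R\}$ has this retention probability as its TPR, and its FPR is zero. ∎

## Appendix C. Proofs for Average Effects

### C.1 Proof of Proposition 6.1

The laws defining $\tau_p(v)$ are finite mixtures whose weights are polynomials in $p$. Hence
$$p\mapsto\Big(\frac{\delta}{\max\{\delta,\tau_p(v)\}}\Big)_{v\in V}$$
is a continuous map from $[\delta,1]^V$ to itself. Let $p$ be a fixed point, given by Brouwer's theorem. Then $p(v)\tau_p(v)\le\delta$, with equality whenever $p(v)<1$. Consequently,
$$\delta\,\mathbb E[1-p(X_1)]\le\delta\,\mathbb P(p(X_1)<1)\le\mathbb E[p(X_1)\tau_p(X_1)]\le\tau^*.\qquad∎$$

### C.2 Proof of Corollary 6.2

For a deterministic learner, each individual effect is $0$ or $1$. Starting from any $T\subseteq D$, repeatedly delete a record of effect $0$. The output never changes. At the end every remaining record has effect $1$, so at most $\bar\tau n$ records remain.

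The learner thus has at most $\sum_{j\le\bar\tau n}\binom nj\le(e/\bar\tau)^{\bar\tau n}$ outputs on subsets of $D$. Hence $C_{k+1}(D)\le\bar\tau n\log(e/\bar\tau)$. This upper bound is at least $1$, and Theorem 4.1 gives the claim. ∎

### C.3 Proof of Theorem 6.3

**The graph.** By [24], there are arbitrarily large connected 6-regular graphs $G=(V,E)$, with $N=|V|$, whose girth is at least $\frac23\log_5N$ and whose second largest adjacency eigenvalue is at most $2\sqrt5$. Take $N$ large, and set
$$n=\lfloor\tfrac14\log_5N\rfloor,\qquad k=\lfloor10^{-6}n\rfloor\ge1 .$$
It suffices to prove (b) for this $k$.

Color the edges independently and uniformly with $n$ colors. For $J\subseteq[n]$, let $G_J$ be the spanning subgraph formed by the edges with colors in $J$. There are at most $N6^{2n}$ subtrees of $G$ with $n$ edges, since each is traversed by a walk of length $2n$. The probability that some $G_J$ with $|J|\le3k$ contains such a subtree is at most
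$$2^nN6^{2n}(3k/n)^n\le625\,(0.135)^n<1 .$$
Fix a coloring for which this does not happen. Since the girth exceeds $n$,
$$|J|\le3k\ \Longrightarrow\ \text{every component of }G_J\text{ is a tree with at most }n\text{ vertices.}\tag{5}$$

**The datasets.** Identify edge sets with vectors in $\mathbb F_2^E$, and let $\partial z\in\mathbb F_2^V$ be the vector of degree parities of $z$. Fix a root $o$. A *configuration* is a vector $z$ with $\partial z=\mathbf 1_o+\mathbf 1_v$ for some vertex $v=v(z)$. Writing $E_j$ for the edges of color $j$, define the dataset of $n$ records
$$D_z=\{(j,z|_{E_j}):j\in[n]\}.$$

Call $T$ *admissible* if $T\subseteq D_z$ for some configuration $z$. In that case, let $J(T)$ be its set of missing colors, and let $K(T)$ be the vertex set of the component of $v(z)$ in $G_{J(T)}$.

This does not depend on the choice of $z$. If also $T\subseteq D_{z'}$, then $z+z'$ is supported in $G_{J(T)}$ and has boundary $\mathbf 1_{v(z)}+\mathbf 1_{v(z')}$. Each component contains an even number of odd-degree vertices, so $v(z)$ and $v(z')$ lie in the same component.

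**The learner.** Let $\varphi$ equal $1$ on $[0,k]$, equal $0$ on $[2k,\infty)$, and be linear in between. On admissible $T$, the learner outputs a uniform vertex of $K(T)$ with probability $\varphi(|J(T)|)$, and a symbol $\bot$ otherwise. On inadmissible $T$, it outputs $\bot$.

**Proof of (a) for admissible $T$.** Write $J=J(T)$ and $K=K(T)$. If $|J|\ge2k$, all effects vanish. Otherwise, for $j\notin J$, let $K_j$ be the vertex set of the component of $G_{J\cup\{j\}}$ containing $K$. The record of color $j$ has effect at most
$$\frac1k+\frac{|K_j\setminus K|}{|K_j|}.$$
We bound the sum of the second terms in two ways.

First, at most $6|K|$ colors have $K_j\ne K$.

Second, split the colors outside $J$ into at most $\lceil n/k\rceil$ groups of size at most $k$. For a group $I$, the component of $G_{J\cup I}$ containing $K$ is a tree with at most $n$ vertices, by (5). In this tree, the unique path from $K$ to a vertex of $K_j\setminus K$ begins with an edge of color $j$. So the sets $K_j\setminus K$, for $j\in I$, are disjoint and have total size at most $n$.

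Combining the two bounds,
$$\sum_{x\in T}\tau_{\mathcal A}(T,x)\le\frac nk+\min\Big\{6|K|,\frac{n\lceil n/k\rceil}{|K|}\Big\}\le\frac nk+\sqrt{6n\lceil n/k\rceil}.$$
This is $O(\sqrt{|T|})$, because $n/k$ is bounded and $|T|>n-2k\ge n/2$.

**Proof of (a) for inadmissible $T$.** We show that at most two records have nonzero effect. Suppose that three distinct records $x_1,x_2,x_3$ do. Then each $T\setminus x_i$ lies in some $D_{z_i}$ and misses fewer than $2k$ colors.

Any two records of $T$ lie together in some $D_{z_i}$, so the records of $T$ have distinct colors. The vectors $z_1,z_2,z_3$ can differ only on the colors missing from $T$ and the three colors of the $x_i$. There are at most $2k+1\le3k$ such colors, so their edges form a forest.

In a forest, an edge set is determined by its boundary. Thus $z_1+z_2$ and $z_1+z_3$ are the paths from $v(z_1)$ to $v(z_2)$ and to $v(z_3)$. Their intersection is a path from $v(z_1)$ to some vertex $u$. The coordinatewise majority
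$$z=z_1+(z_1+z_2)(z_1+z_3)$$
therefore has $\partial z=\mathbf 1_o+\mathbf 1_u$, and is a configuration. Every record of $T$ belongs to at least two of the $D_{z_i}$, hence to $D_z$. This makes $T$ admissible, a contradiction.

**Proof of (b).** Suppose that a $k$-curation rule has all individual effects at most $\delta$ on datasets of size $n$. Let $\mu_v$ be the average of $\mathcal A^\rho(D_z)$ over configurations with $v(z)=v$. By (5), $\mu_v$ is supported on vertices within distance $n$ of $v$.

For an edge $e=uv$, the map $z\mapsto z+\mathbf 1_e$ is a bijection between the configurations at $u$ and those at $v$. The datasets $D_z$ and $D_{z+\mathbf 1_e}$ share $n-1$ records. The triangle inequality and convexity give
$$\mathrm{TV}(\mu_u,\mu_v)\le2\delta\qquad\text{for every edge }uv.\tag{6}$$

The eigenvalue bound implies that at least $(6-2\sqrt5)|S||V\setminus S|/N\ge\frac32|S||V\setminus S|/N$ edges leave any $S\subseteq V$. Since $|E|=3N$, a uniform edge is cut by $S$ with at least one quarter of the probability that an independent uniform pair of vertices is cut. Apply this to the level sets of $v\mapsto\mu_v(y)$, integrate over the level, and sum over $y$. This yields
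$$\mathbb E_{uv\in E}\,\mathrm{TV}(\mu_u,\mu_v)\ge\tfrac14\,\mathbb E_{u,v\in V}\,\mathrm{TV}(\mu_u,\mu_v).\tag{7}$$

A ball of radius $2n$ has at most $2\cdot5^{2n}$ vertices, whereas $N\ge5^{4n}$. For independent uniform $u$ and $v$, the supports of $\mu_u$ and $\mu_v$ are therefore disjoint with probability at least $4/5$. So the right side of (7) is at least $1/5$. Together with (6), this gives $\delta\ge1/10$. ∎
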